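\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\REC}{\mathrm{REC}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Nakamura numbers for simple games\\ computable from an oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nakamura number of a simple game limits the number of alternatives among which the players can always find an undominated one. Kumabe and Mihara determined its possible values for thirty-two classes of computable games. We keep their setting (countably many players, recursive coalitions, a losing empty coalition) but allow an arbitrary oracle. For each oracle and each class of nonweak games, we find the possible values of the Nakamura number jointly with the number of pairwise disjoint blocking coalitions. Exactly three classifications occur. The Nakamura numbers found by Kumabe and Mihara remain the only ones if and only if the oracle does not compute the halting problem~$\emptyset'$. Their bound of three for strong nonweak games persists if and only if the oracle is not of PA degree over~$\emptyset'$. In the same setting, the oracles of PA degree over~$\emptyset'$ are exactly those that compute a nondictatorial Arrovian social welfare function. Hence $\emptyset'$ computes none, which answers a question left open by Mihara.

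\emph{Journal of Economic Literature} Classifications: C71, C69, D71.
\end{abstract}

\section{Introduction}

The \emph{Nakamura number} $\nu$ of a simple game is the least number of winning coalitions that have no player in common. It measures how large an agenda the players can handle: on a finite set of alternatives, the core is nonempty at every profile of preferences exactly when there are fewer than $\nu$ alternatives \citep{nakamura79,km08jme}. A finite society can make $\nu$ infinite only by giving someone a veto. An infinite society can do so without a veto, and one would like to know how hard the resulting rules are to carry out.

\citet{km08scw} study \emph{computable} games, for which an algorithm decides from a program describing a coalition whether the coalition wins. They sort these games into sixteen \emph{types} by monotonicity, properness, strongness, and nonweakness. They split each type into \emph{finite} and \emph{infinite} games according to whether a finite carrier exists, and they tabulate the Nakamura numbers of each class. For a nonweak computable game, $\nu$ is finite; if the game is also strong, then $\nu\le 3$. They point out that nonprincipal ultrafilters violate both conclusions, so some restriction on computing power is needed. This leaves open how far computability can be relaxed, and how much strongness must be given up for a given increase in~$\nu$.

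In this paper, we answer both questions. We let the algorithm consult an arbitrary \emph{oracle} $A\subseteq\N$. We measure the failure of strongness by the \emph{blocking number} $\beta$, the supremum of the sizes of families of pairwise disjoint coalitions each of which meets every winning coalition. (A monotonic nonweak game is strong exactly when $\beta=1$.) Theorem~\ref{main} states that Table~\ref{summary} lists precisely the pairs $(\beta,\nu)$ that occur. As in \citet{km08scw}, the players are the natural numbers, coalitions are recursive, and the empty coalition loses. We write $\emptyset'$ for the halting problem and $A\gg\emptyset'$ when $A$ has \emph{PA degree over}~$\emptyset'$. The latter condition is strictly stronger than computing $\emptyset'$ and strictly weaker than computing the double jump~$\emptyset''$.

\begin{table}[t]
\caption{Possible Pairs $(\beta,\nu)$ for Nonweak $A$-Computable Games}\label{summary}
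\begin{center}\small
\begin{tabular}{rllll}\hline\hline
 & Finite & \multicolumn{3}{c}{Infinite}\\ \cline{3-5}
Types & every $A$ & every $A$ & added if $\emptyset'\le_T A$ & added if $A\gg\emptyset'$\\ \hline
$1\,({+}{+}{+}{+})$ & $(1,3)$ & $(1,3)$ & none & $(1,\aleph_0)$\\[3pt]
$3\,({+}{+}{-}{+})$ & $(b,k)$ with & $(b,k)$ with & $(\infty,k)$, $(\infty,\aleph_0)$ & $(b,2b+1)$,\\
 & $k\le 2b+1$ & $k\le 2b$ & & $(b,\aleph_0)$\\[3pt]
$5\,({+}{-}{+}{+})$ & $(1,2)$ & $(1,2)$ & none & none\\[3pt]
$7\,({+}{-}{-}{+})$ & $(b,2)$ & $(b,2)$ & $(\infty,2)$ & none\\[3pt]
$9\,({-}{+}{+}{+})$ & $(1,2)$ & $(1,2)$ & none & none\\[3pt]
$11\,({-}{+}{-}{+})$ & $(b,k)$ with & $(b,k)$ with & $(\infty,k)$, $(\infty,\aleph_0)$, & none\\
 & $k\le 2b+1$ & $k\le 2b+1$ & $(b,\aleph_0)$ & \\[3pt]
$13\,({-}{-}{+}{+})$ & $(1,2)$ & $(1,2)$ & none & none\\[3pt]
$15\,({-}{-}{-}{+})$ & $(b,2)$ & $(b,2)$ & $(\infty,2)$ & none\\ \hline
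\end{tabular}

\medskip
\parbox{140mm}{\footnotesize
The four signs record monotonicity, properness, strongness, and nonweakness, in that order. The letters $b$ and $k$ range over integers: $b\ge2$ for types 3 and~7, $b\ge1$ for types 11 and~15, $k\ge3$ for type~3, and $k\ge2$ for type~11. The last three columns are cumulative. The empty coalition is assumed to lose.}
\end{center}
\end{table}

Three observations follow from the table. First, \emph{the Nakamura numbers listed by Kumabe and Mihara remain the only possible ones if and only if $A$ does not compute $\emptyset'$, and their bound for strong nonweak games remains valid if and only if $A\not\gg\emptyset'$}. Since every game is computable from some oracle, the table also classifies all nonweak games on the recursive coalitions.

Second, \emph{a finite Nakamura number never exceeds $2\beta+1$}. The case $\beta=1$ gives the bound of three. For $\beta\ge2$, a monotonic computable game can attain the bound only if it is finite. Thus finite and infinite computable games of type~3, which have the same Nakamura numbers, are distinguished once $\beta$ is recorded.

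Third, \emph{monotonicity changes the oracle that is needed}. To combine a finite $\beta$ with $\nu=\aleph_0$, a monotonic game needs $A\gg\emptyset'$, whereas a nonmonotonic game needs only~$\emptyset'$. The reason is that $\emptyset'$ can recognize the members of a suitable \emph{base} for a nonprincipal ultrafilter, although it cannot decide membership in any such ultrafilter. The construction of this base is in Appendix~\ref{app:base}.

\bigskip

We close the Introduction by placing these results in the literature.

\citet{mihara97} shows that a nondictatorial social welfare function satisfying Arrow's other conditions in this setting requires at least the oracle~$\emptyset'$. \citet{mihara99} constructs one from~$\emptyset''$. Whether $\emptyset'$ is enough was left open there, and the question is restated by \citet[footnote~6]{eastaugh24}, who develops the reverse mathematics of the subject. Corollary~\ref{arrow} closes the gap: the oracles that suffice are exactly those with $A\gg\emptyset'$. Appendix~\ref{app:queries} adds that, under an optimal numbering of programs, a strong nonweak game with $\nu>3$ cannot be computed even from $\emptyset''$ without a worst-case number of queries exponential in the length of the program presented.

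\citet{freixas-k19} survey and extend the bounds on the Nakamura number for finite monotonic games. The veto power of groups under acyclic rules is studied by \citet{blau-d77} and \citet{lebreton-t95}. For a finite game, $\nu$ and $\beta$ are the chromatic number and the matching number of the hypergraph of blocking coalitions. In that case $\nu\le2\beta+1$ is an easy extension of the fact that intersecting hypergraphs without singleton edges are 3-colorable \citep{erdos-l75}, and we claim no novelty for it. Our task is to determine what happens at and above this bound when minimal coalitions need not exist.

In recursion theory, the condition $\gg\emptyset'$ appears in the work of \citet{jockusch-s93} on cohesive sets, and the proof of Proposition~\ref{ultradegree} adapts their methods. \citet{lempp-mns23} show that the oracles able to \emph{list} a base for a nonprincipal ultrafilter on the recursive sets are the high ones; for the primitive recursive sets, the condition is $A'\gg\emptyset'$. A game poses a different problem, since the oracle must give a verdict on each program presented to it.

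\section{Framework}

\subsection{Simple games}

We use the terminology of \citet{km08scw}. The set of players is $N=\N$. A \textbf{coalition} is a recursive subset of~$N$, and $\REC$ is the Boolean algebra of coalitions. We write $S^c=N\setminus S$ and identify $S$ with its characteristic function. Cells of a partition may be empty.

A \textbf{(simple) game} is a family $\omega\subseteq\REC$ of \textbf{winning} coalitions; the other coalitions are \textbf{losing}. \emph{Throughout the paper, we assume $\emptyset\notin\omega$.} A game is \textbf{monotonic} if every coalition including a winning one wins. It is \textbf{proper} if $S$ and $S^c$ never both win, and \textbf{strong} if they never both lose. It is \textbf{nonweak} if $\omega\ne\emptyset$ and $\bigcap\omega=\emptyset$, and \textbf{weak} otherwise. These four properties determine the \textbf{type} of the game. A \textbf{carrier} is a coalition $K$ such that $S\in\omega\Leftrightarrow S\cap K\in\omega$ for every coalition~$S$. Games with a finite carrier are called \textbf{finite}, and the others \textbf{infinite}.

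The \textbf{Nakamura number} $\nu(\omega)$ of a nonweak game is the least cardinality of a subfamily of $\omega$ with empty intersection. As $\REC$ is countable, $2\le\nu(\omega)\le\aleph_0$. Weak games are assigned the conventional value $+\infty$, which is distinct from~$\aleph_0$.

\begin{definition}
A coalition is \textbf{blocking} if it meets every winning coalition. The \textbf{blocking number} $\beta(\omega)\in\{1,2,\dots,\infty\}$ of a nonweak game is the supremum of the integers $m$ for which there are $m$ pairwise disjoint blocking coalitions. We call $(\beta(\omega),\nu(\omega))$ the \textbf{pair} of~$\omega$.
\end{definition}

A coalition is nonblocking exactly when it lies in the complement of a winning coalition. This gives three facts that we use without further mention. A game is nonweak if and only if no singleton is blocking. For finite $k$, we have $\nu(\omega)\le k$ if and only if $N$ can be covered by (equivalently, partitioned into) $k$ nonblocking coalitions. In a monotonic game, $B$ is blocking if and only if $B^c$ loses.

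An \textbf{ultrafilter} is a monotonic, proper, strong game that is closed under intersection. It contains exactly one cell of each finite partition of $N$ into coalitions, and no ultrafilter properly includes another. An ultrafilter either is \textbf{dictatorial}, that is, of the form $\{S\in\REC:i\in S\}$, or contains no finite coalition. In the second case it is \textbf{nonprincipal}; it then contains every cofinite coalition and is an infinite type~1 game with pair $(1,\aleph_0)$. A \textbf{base} for an ultrafilter $U$ is a game $\eta\subseteq U$ such that each member of $U$ includes a member of~$\eta$. The blocking coalitions of such a base are exactly the members of~$U$.

\subsection{The computability notion}

Our notation for recursion theory follows \citet{soare87}. Thus $\varphi_e$ is the $e$th partial recursive function, $\le_T$ is Turing reducibility, and $Z'$ is the jump of~$Z$. If $\varphi_e$ is the characteristic function of $S$, then $e$ is a \textbf{characteristic index} for~$S$. The \textbf{$\delta$-indicator} $\delta_\omega$ is defined on the characteristic indices only. Its value is 1 at the indices of winning coalitions and 0 at those of losing coalitions.

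\begin{definition}
Let $A\subseteq\N$. A game $\omega$ is \textbf{$A$-computable} if some partial $A$-recursive function extends~$\delta_\omega$.
\end{definition}

For recursive $A$ this is the notion used by \citet{km08scw}, and we then say \textbf{computable}. Finite games are computable. Only the aggregator has access to the oracle: coalitions are still described by ordinary programs.

We write $A\gg Z$, and say that $A$ has \textbf{PA degree over} $Z$, if every $\{0,1\}$-valued partial $Z$-recursive function has a $\{0,1\}$-valued total $A$-recursive extension. Clearly $Z'\gg Z$, and $A\gg Z$ implies $Z\le_T A$. Diagonalization gives $Z\not\gg Z$. We also need the following consequence of the Low Basis Theorem \citep{jockusch-s72}:
\begin{equation}\label{low}
\text{for every $Z$ there is $A\gg Z$ with $A'\equiv_T Z'$.}
\end{equation}
In particular, some $A\gg\emptyset'$ lies strictly below~$\emptyset''$.

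\section{Preliminary Results}

This section identifies the two places where the oracle matters: games with no finite winning coalition, and nonprincipal ultrafilters. The first lemma relativizes an argument of \citet{mihara97} and \citet{km08jme}.

\begin{lemma}\label{halting}
Let $\omega$ be a nonweak $A$-computable game. If $\beta(\omega)=\infty$ or $\nu(\omega)=\aleph_0$, then $\omega$ is infinite and $\emptyset'\le_T A$.
\end{lemma}

\begin{proof}
Suppose a finite coalition $F$ wins. Every blocking coalition meets $F$, so $\beta(\omega)\le\#F$. Each member of $F$ is omitted by some winning coalition, so $\nu(\omega)\le\#F+1$. Under our hypothesis, therefore, all finite coalitions lose. Since $\omega\ne\emptyset$, there is no finite carrier.

Fix $S\in\omega$, and let $S_n$ consist of those $i\in S$ for which $\varphi_n(n)$ does not halt within $i$ steps. A characteristic index for $S_n$ can be computed from~$n$. If $\varphi_n(n)$ halts, then $S_n$ is finite and loses. Otherwise $S_n=S$ wins. Hence $\emptyset'\le_T A$.
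\end{proof}

We recognize ultrafilters by a criterion that goes back to \citet{galvin-h70}.

\begin{lemma}\label{threecells}
Let $\F$ be a family of nonempty subcoalitions of a coalition $C$, no two of which are disjoint. Suppose that every partition of $C$ into three coalitions has a cell in~$\F$. Then $\{S\in\REC:S\cap C\in\F\}$ is an ultrafilter.
\end{lemma}

\begin{proof}
Taking one cell empty shows that exactly one of $X$ and $C\setminus X$ is in $\F$, for each coalition $X\subseteq C$. If $X\in\F$ and $X\subseteq Y\subseteq C$, then $C\setminus Y$ misses $X$, so $Y\in\F$. If $X,Y\in\F$, then neither $X\setminus Y$ nor $C\setminus X$ is in $\F$, so the remaining cell $X\cap Y$ is.
\end{proof}

\begin{prop}\label{ultradegree}
There is an $A$-computable nonprincipal ultrafilter if and only if $A\gg\emptyset'$.
\end{prop}

\begin{proof}
($\Longrightarrow$). Let $U$ be such an ultrafilter, and let $\psi$ be a $\{0,1\}$-valued partial $\emptyset'$-recursive function. Put $i\in S_n$ if the program for $\psi$, on input $n$, returns 1 within $i$ steps when its oracle is the part of $\emptyset'$ enumerated by stage~$i$. A characteristic index $r(n)$ for $S_n$ can be computed from~$n$. If $\psi(n)$ is defined, the simulation agrees with the true computation for all large~$i$. So $S_n$ is cofinite if $\psi(n)=1$ and finite if $\psi(n)=0$. It follows that $n\mapsto\delta_U(r(n))$ is a total $A$-recursive extension of~$\psi$.

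($\Longleftarrow$). The coalitions have no uniformly recursive listing, so we first embed them in a family that has a low one. By (\ref{low}), choose $L\gg\emptyset$ with $L'\equiv_T\emptyset'$. There is a total $L$-recursive function $\chi(e,i)\in\{0,1\}$ that equals $\varphi_e(i)$ whenever the latter is 0 or~1. For a binary string $\sigma$, let
\[
X_\sigma=\{i:\chi(e,i)=\sigma(e)\text{ for all }e<|\sigma|\}.
\]
Then $X_\sigma=X_{\sigma0}\cup X_{\sigma1}$. The set of $\sigma$ for which $X_\sigma$ is finite is $\Sigma^0_2$ in $L$, and is therefore recursively enumerable in~$\emptyset'$.

Define a partial $\emptyset'$-recursive function $\psi$ as follows. On input $\sigma$, wait until $\sigma a$ appears in this enumeration for some $a\in\{0,1\}$, and return $1-a$ for the first such~$a$. Let $f\le_T A$ be a $\{0,1\}$-valued total extension of~$\psi$. If $X_\sigma$ is infinite, so is $X_{\sigma f(\sigma)}$: either both $X_{\sigma0}$ and $X_{\sigma1}$ are infinite, or exactly one is finite and $\psi$ selects the other.

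Define $p\le_T A$ by $p(e)=f(p[e])$, where $p[e]$ is the string $p(0)\cdots p(e-1)$. The sets $X_{p[e]}$ are infinite and decrease with~$e$. Let $U$ consist of the coalitions that include at least one of them. Then $U$ is monotonic, is closed under intersection, and has no finite member; in particular, it is proper. If $e$ is a characteristic index for $S$, then $X_{p[e+1]}$ lies in $S$ when $p(e)=1$ and in $S^c$ when $p(e)=0$. Hence $U$ is strong and $p$ extends~$\delta_U$.
\end{proof}

A weaker oracle suffices for a base. The following is proved in Appendix~\ref{app:base}.

\begin{prop}\label{base}
Some $\emptyset'$-computable game is a base for a nonprincipal ultrafilter.
\end{prop}

\section{The Main Results}

We dispose of the weak games first. Their Nakamura number is $+\infty$. Every weak game is proper, and every strong weak game is dictatorial. These two facts, which do not involve computability, account for all the empty classes in \citet[Table~1]{km08scw}. An oracle therefore changes none of the entries for weak games. For the remaining games we prove the following.

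\begin{theorem}\label{main}
Let $A\subseteq\N$. For each of the eight nonweak types, the pairs $(\beta,\nu)$ of the finite games and of the infinite $A$-computable games of that type, with $\emptyset$ losing, are exactly those given in Table~\ref{summary}.
\end{theorem}

Section~\ref{small} shows that no other pair occurs, and Section~\ref{large} constructs a game for each pair listed.

\subsection{Small Nakamura numbers}\label{small}

We begin with the restrictions imposed by the type. Parts (i) and (ii) below are Lemmas 6, 8, and~9 of \citet{km08scw}.

\begin{lemma}\label{types}
Let $\omega$ be a nonweak game.
\begin{enumerate}
\item[\textup{(i)}] If $\omega$ is nonproper, then $\nu(\omega)=2$. The converse holds for monotonic~$\omega$.
\item[\textup{(ii)}] If $\omega$ is nonmonotonic and strong, then $\nu(\omega)=2$.
\item[\textup{(iii)}] If $\omega$ is strong, then $\beta(\omega)=1$. The converse holds for monotonic~$\omega$.
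\end{enumerate}
\end{lemma}

\begin{proof}
(i) Complementary coalitions are disjoint. In a monotonic game, one of two disjoint winning coalitions can be enlarged to the complement of the other.

(ii) If $S\subseteq T$, where $S$ wins and $T$ loses, then $S$ and $T^c$ are disjoint and winning.

(iii) If $B$ and $D$ are disjoint and blocking, then $B$ loses because it misses $D$, and $B^c$ loses because it misses~$B$. In a monotonic game, two complementary losing coalitions are both blocking.
\end{proof}

The next two propositions assume neither monotonicity nor computability.

\begin{prop}\label{gap}
Let $\omega$ be a nonweak game with $\beta(\omega)=b<\infty$. If $\nu(\omega)>2b+1$, then $\nu(\omega)=\aleph_0$, and for some coalition $C$ the family
$\{S\in\REC:S\cap C\text{ is blocking}\}$
is a nonprincipal ultrafilter.
\end{prop}

\begin{proof}
Choose pairwise disjoint blocking coalitions $B_1,\dots,B_b$. Suppose that each $B_j$ has a partition into nonblocking coalitions $X_j,Y_j,Z_j$. Let $D_j=X_j\cup Y_j$ if this union is blocking, and let $D_j=B_j=(X_j\cup Y_j)\cup Z_j$ otherwise. In both cases $D_j$ is blocking and is the union of two nonblocking coalitions. The complement of $D_1\cup\dots\cup D_b$ is nonblocking, because $\beta(\omega)=b$. So $2b+1$ nonblocking coalitions cover $N$, contrary to the hypothesis.

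Hence some $C=B_j$ has no such partition. Nor does $C$ include two disjoint blocking coalitions, again because $\beta(\omega)=b$. By Lemma~\ref{threecells}, the family in the statement is an ultrafilter. Its members are blocking, so it contains no singleton and is nonprincipal. Every finite partition of $N$ into coalitions has a cell in this ultrafilter, and so has a blocking cell. Thus $\nu(\omega)=\aleph_0$.
\end{proof}

For $b\ge2$, the games that attain the bound have a rigid structure.

\begin{prop}\label{rigid}
Let $\omega$ be a nonweak game with pair $(b,2b+1)$, where $2\le b<\infty$. Let $(C_0,\dots,C_{2b})$ be a partition of $N$ into nonblocking coalitions. Then for each $i$ the family
\begin{equation}\label{Ui}
U_i=\{S\in\REC:(S\cap C_i)\cup C_j\text{ is blocking}\}\qquad(j\ne i)
\end{equation}
does not depend on $j$ and is an ultrafilter containing~$C_i$. A coalition is blocking if and only if it belongs to at least two of $U_0,\dots,U_{2b}$.
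\end{prop}

\begin{proof}
Call a partition of $N$ into $2b+1$ nonblocking coalitions \emph{admissible}. Since $\nu(\omega)>2b$, the union of any two cells of an admissible partition is blocking.

\emph{Step 1: the ultrafilters.} Fix~$i$. For $j\ne i$, let $\F_j$ be the family of coalitions $X\subseteq C_i$ such that $X\cup C_j$ is blocking. It contains $C_i$ but not~$\emptyset$. Let $j,l,m$ be distinct and different from~$i$. We have:
\begin{enumerate}
\item[(a)] If $X\in\F_j$ and $Y\in\F_l$, then $X\cap Y\ne\emptyset$.
\item[(b)] If coalitions $X,Y,Z$ partition $C_i$, then $X\in\F_j$ or $Y\in\F_l$ or $Z\in\F_m$.
\end{enumerate}
If (a) failed, we could group the $2b-2$ cells other than $C_i,C_j,C_l$ two by two and add $X\cup C_j$ and $Y\cup C_l$. This would give $b+1$ disjoint blocking coalitions. If (b) failed, we could absorb $X,Y,Z$ into $C_j,C_l,C_m$ and cover $N$ by $2b$ nonblocking coalitions.

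There are $2b\ge4$ indices other than~$i$. By (a), and by (b) with $Z=\emptyset$, we get
\[
X\in\F_j\iff C_i\setminus X\notin\F_l\qquad(j\ne l).
\]
Comparing two indices with a third shows that all the $\F_j$ coincide. By (a), (b), and Lemma~\ref{threecells}, $U_i$ is an ultrafilter. This step applies to every admissible partition.

\emph{Step 2: moving a piece.} Let $X\subseteq C_i$ be a coalition not in $U_i$, and let $j\ne i$. Move $X$ from the $i$th cell to the $j$th. The resulting partition $(C'_h)$ is admissible, since $X\cup C_j$ is nonblocking. We claim that its ultrafilters $U'_h$ are again the~$U_h$.

Given $h$, choose $l\notin\{h,i,j\}$, so that $C'_l=C_l$. We have $C'_h\in U_h$. If $S\in U_h$, then $S\cap C'_h\in U_h$, so $(S\cap C'_h\cap C_h)\cup C_l$ is blocking. The larger coalition $(S\cap C'_h)\cup C'_l$ is then blocking too, and $S\in U'_h$. Thus $U_h\subseteq U'_h$, and the two ultrafilters are equal.

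\emph{Step 3: the blocking coalitions.} Every partition $(D_0,\dots,D_{2b})$ of $N$ with $D_h\in U_h$ for all $h$ is admissible. Indeed, it is obtained from $(C_h)$ by moving the pieces $C_i\cap D_j$ ($i\ne j$), one at a time, from cell $i$ to cell~$j$. Such a piece misses $D_i$ and so is not in $U_i$. Hence Step~2 applies to each move.

Suppose $B\notin U_h$ for all $h\ne i$. Take $D_i=C_i\cup B$ and $D_h=C_h\setminus B$ for $h\ne i$. This partition is admissible, so $B$ is nonblocking. Suppose instead that $B\in U_i\cap U_j$ with $i\ne j$. Take $D_i=C_i\cap B$ and $D_j=C_j\cap B$, add $(C_i\cup C_j)\setminus B$ to a third cell, and leave the other cells alone. This partition is admissible, so $D_i\cup D_j$ is blocking, and therefore so is~$B$.
\end{proof}

\begin{lemma}\label{needPA}
Let $\omega$ be an infinite, monotonic, nonweak, $A$-computable game with $\beta(\omega)=b<\infty$. If $\nu(\omega)=\aleph_0$, or if $b\ge2$ and $\nu(\omega)=2b+1$, then $A\gg\emptyset'$.
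\end{lemma}

\begin{proof}
By monotonicity, $A$ decides from a characteristic index whether a coalition is blocking. The ultrafilters in Propositions \ref{gap} and~\ref{rigid} are therefore $A$-computable. In the first case the ultrafilter is nonprincipal. In the second case some $U_i$ is nonprincipal, since otherwise the $2b+1$ dictators would form a carrier of~$\omega$. Now apply Proposition~\ref{ultradegree}.
\end{proof}

We can now see that \emph{every pair that occurs is in the table}. By Lemma~\ref{types}, games of types 5, 9, and~13 have pair $(1,2)$, and games of types 7 and~15 have $\nu=2$. The same lemma gives $\beta=1$ for type~1, $\beta\ge2$ for types 3 and~7, and $\nu\ge3$ for types 1 and~3. If both numbers are finite, then $\nu\le2\beta+1$ by Proposition~\ref{gap}. If either is infinite, then the game is infinite and $\emptyset'\le_T A$ by Lemma~\ref{halting}. Finally, Lemma~\ref{needPA} shows that infinite games of types 1 and~3 can have the pairs in the last column only when $A\gg\emptyset'$.

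\subsection{Large Nakamura numbers}\label{large}

Most of our examples add finitely many players to a given game, a simple case of the composition of games in \citet{shapley62}. Write $[m]=\{0,\dots,m-1\}$ and $S^{(m)}=\{i\in N:i+m\in S\}$, and regard games as $\{0,1\}$-valued functions. We say that $\omega$ is \textbf{built on} $\gamma$ if there are $m\in\N$ and a function $f$ such that
\[
\omega(S)=f\bigl(S\cap[m],\,\gamma(S^{(m)})\bigr)\quad\text{for all }S\in\REC,
\]
and $f(E,0)\ne f(E,1)$ for some $E\subseteq[m]$.

\begin{lemma}\label{built}
Let $\omega$ be built on~$\gamma$. If $\gamma$ is $A$-computable, so is~$\omega$. Moreover, $\omega$ is finite if and only if $\gamma$ is finite.
\end{lemma}

\begin{proof}
From a characteristic index for $S$ we can compute $S\cap[m]$ and a characteristic index for $S^{(m)}$, which proves the first assertion. Let $K\supseteq[m]$ be a coalition. If $K^{(m)}$ is a carrier of $\gamma$, then $K$ is a carrier of~$\omega$. The converse follows by considering the coalitions $S$ with $S\cap[m]=E$. Since carriers can be enlarged, the second assertion follows.
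\end{proof}

Fix an infinite, computable, type~1 game~$\gamma^*$. Such a game exists by \citet[Proposition~10]{km08scw}, and its pair is $(1,3)$ by Section~\ref{small}.

\begin{lemma}\label{graph}
Let $b\ge1$ and $2\le k\le2b+1$ be integers, and let $\gamma$ be a monotonic, proper, strong game. Suppose that $k\le2b$ or that $\gamma$ is an ultrafilter. Then some monotonic nonweak game built on $\gamma$ has pair $(b,k)$.
\end{lemma}

\begin{proof}
Let $G$ be the graph on $\{0,\dots,2b\}$ whose edges are the two-element subsets of $[k]$ and the sets $\{i,i+1\}$ for $i<2b$. It is $k$-colorable, and the largest number of disjoint edges in it is~$b$. For a coalition $S$, let $\pi(S)$ consist of $S\cap[2b]$ together with the vertex $2b$ if $S^{(2b)}\in\gamma$. Let $S$ win if $\pi(S)$ meets every edge. The game is built on $\gamma$; take $m=2b$ and $E=[2b-1]$.

The map $\pi$ preserves inclusions and complements. So the game is monotonic, disjoint coalitions have disjoint images, and $B$ is blocking exactly when $\pi(B)$ includes an edge. Every partition of the vertices is the image of a partition of $N$, obtained by replacing the vertex $2b$ with all the players $i\ge2b$. These facts give $\nu\le k$ and $\beta=b$.

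Suppose $N$ is partitioned into fewer than $k$ coalitions. Their images cover $[k]$, either because $2b\notin[k]$ or because $\gamma$ is an ultrafilter. Some image therefore includes an edge, and the corresponding cell is blocking. Hence $\nu=k$.
\end{proof}

\begin{lemma}\label{frombase}
Let $b\ge1$ be an integer, and let $\eta$ be a base for a nonprincipal ultrafilter~$U$. Some nonweak game built on $\eta$ has pair $(b,\aleph_0)$. If $\eta=U$, the game can be taken monotonic.
\end{lemma}

\begin{proof}
Put $m=2(b-1)$ and split $[m]$ into $b-1$ two-element sets. Let $S$ win if it meets each of these sets and $S^{(m)}\in\eta$. Then $B$ is blocking exactly when it includes one of these sets or $B^{(m)}\in U$. So no singleton is blocking, $\beta=b$, and every finite partition of $N$ into coalitions has a blocking cell. The game is monotonic if $\eta$ is.
\end{proof}

\begin{prop}\label{monotonic}
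Let $b\ge1$ be an integer. There are monotonic nonweak games of each of the following kinds:
\begin{enumerate}
\item[\textup{(i)}] finite, with pair $(b,k)$, for each $2\le k\le2b+1$;
\item[\textup{(ii)}] infinite and computable, with pair $(1,3)$, and with pair $(b,k)$ for each $2\le k\le2b$;
\item[\textup{(iii)}] infinite and $\emptyset'$-computable, with pair $(\infty,\kappa)$, for each $2\le\kappa\le\aleph_0$;
\item[\textup{(iv)}] infinite and $A$-computable, with pair $(b,2b+1)$, and with pair $(b,\aleph_0)$, for each $A\gg\emptyset'$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), apply Lemma~\ref{graph} to a dictatorial game. For (ii), take $\gamma^*$ itself and apply Lemma~\ref{graph} to~$\gamma^*$. For (iv), apply Lemmas \ref{graph} and~\ref{frombase} to an ultrafilter given by Proposition~\ref{ultradegree}. In these cases Lemma~\ref{built} settles computability and finiteness.

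For (iii), take the graph on $N$ whose edges are all sets $\{i,i+1\}$ and all two-element subsets of $[\kappa]$, where $[\aleph_0]=N$. Let $S$ win if it meets every edge. Given a characteristic index, this is a $\Pi^0_1$ condition, so the game is $\emptyset'$-computable. The blocking coalitions are those including an edge. Hence the game is nonweak, $\beta=\infty$, and $\nu\ge\kappa$. If $\kappa$ is finite, give each $i<\kappa$ the color $i$ and color the later players $0,1,0,1,\dots$; this shows $\nu\le\kappa$. The game is infinite by Lemma~\ref{halting}.
\end{proof}

By Lemma~\ref{types}, the type of a monotonic nonweak game can be read from its pair. Proposition~\ref{monotonic} therefore supplies all the entries for types 1, 3, 5, and~7. The next proposition completes the proof of Theorem~\ref{main}.

\begin{prop}\label{nonmonotonic}
Every entry of Table~\ref{summary} for types $9$, $11$, $13$, and $15$ is attained.
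\end{prop}

\begin{proof}
\emph{Types 9 and 13.} We modify the three-player examples of \citet{km08scw}. Let $\gamma$ be dictatorial for a finite example, and let $\gamma=\gamma^*$ for an infinite one. Associate with $S$ the triple $(S(0),S(1),\gamma(S^{(2)}))$. Passing to $S^c$ changes all three entries. So the game in which $S$ wins when the sum of the entries is odd is proper and strong. It is nonweak and nonmonotonic, because $\{0\}$ and $\{1\}$ win while $\{0,1\}$ loses. It thus has type~9. If we let the triple $(0,1,1)$ win as well, we obtain a game of type~13. Both games are built on $\gamma$ and have pair $(1,2)$.

\emph{Types 11 and 15.} For a nonweak game $\mu$, put
\[
\mu_{11}=\{S:0\notin S,\ S^{(1)}\in\mu\},\qquad
\mu_{15}=\{S:\{0,1\}\not\subseteq S,\ S^{(2)}\in\mu\}.
\]
Both games are built on~$\mu$. A coalition $B$ is blocking in them exactly when $B^{(1)}$, respectively $B^{(2)}$, is blocking in~$\mu$. So both are nonweak and have the same pair as~$\mu$. In both, $\emptyset$ and $N$ lose, so both are nonmonotonic and nonstrong. The game $\mu_{11}$ is proper, since one of $S$ and $S^c$ contains~0. If $\mu$ is nonproper, so is $\mu_{15}$: shift two complementary winning coalitions by two, and add player 0 to one and player 1 to the other.

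Letting $\mu$ range over the games with $\nu=2$ in Proposition~\ref{monotonic}(i)--(iii), we obtain every entry for type~15 from~$\mu_{15}$. Letting $\mu$ range over all the games in (i)--(iii), we obtain from $\mu_{11}$ every entry for type~11, except possibly $(b,\aleph_0)$ and the infinite case of $(b,2b+1)$.

For $(b,\aleph_0)$, apply Lemma~\ref{frombase} to the $\emptyset'$-computable base of Proposition~\ref{base}, call the result $\mu$, and take~$\mu_{11}$.

For $(b,2b+1)$, put $m=2b+1$. Let $S$ win if it contains at least $2b$ members of $[m]$ and $S^{(m)}\notin\gamma^*$. This game is built on $\gamma^*$, so it is infinite and computable. As $\emptyset\notin\gamma^*$, the blocking coalitions are those with at least two members in~$[m]$. The pair is therefore $(b,2b+1)$. The game is proper because $\nu\ge3$, and it is nonmonotonic and nonstrong because $\emptyset$ and $N$ lose.
\end{proof}

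\subsection{Consequences for preference aggregation}

If we disregard the blocking number, Theorem~\ref{main} gives the exact range of validity of the original classification.

\begin{cor}\label{original}
Consider the Nakamura numbers of $A$-computable games, with $\emptyset$ losing, in each of the thirty-two classes.
\begin{enumerate}
\item[\textup{(i)}] If $\emptyset'\not\le_T A$, they are those in \citet[Table~1]{km08scw}.
\item[\textup{(ii)}] If $\emptyset'\le_T A$ and $A\not\gg\emptyset'$, the only change is that $\aleph_0$ is added for infinite games of types $3$ and~$11$.
\item[\textup{(iii)}] If $A\gg\emptyset'$, the only change is that $\aleph_0$ is added for infinite games of types $1$, $3$, and~$11$.
\end{enumerate}
\end{cor}

Thus $\emptyset'$ is exactly what a game without veto players needs in order to have a nonempty core at every profile on every finite agenda. Ranking the alternatives takes more.

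Let $X$ be a set of at least three alternatives. A \textbf{profile} assigns to each player an asymmetric, negatively transitive relation $\succ_i$ on $X$, in such a way that each set $\{i:x\succ_i y\}$ is recursive. A \textbf{social welfare function} assigns a relation $\succ$ of the same kind to each profile. It is \textbf{Arrovian} if unanimous strict preferences are respected and the social ranking of two alternatives depends only on the individual rankings of those two. A \textbf{dictator} is a player whose strict preferences society always shares. The function is \textbf{$A$-computable} if for each pair $(x,y)$ some partial $A$-recursive function decides whether $x\succ y$, given characteristic indices for the players who prefer $x$, those who prefer $y$, and those who are indifferent. This relativizes the pairwise computability of \citet{mihara97}.

\begin{cor}\label{arrow}
An $A$-computable Arrovian social welfare function without a dictator exists if and only if $A\gg\emptyset'$. In particular, none is $\emptyset'$-computable, while some are computable from an oracle strictly below~$\emptyset''$.
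\end{cor}

\begin{proof}
For each Arrovian social welfare function there is an ultrafilter $U$ such that $\{i:x\succ_i y\}\in U$ implies $x\succ y$ \citep{kirman-s72,armstrong80}. If there is no dictator, $U$ is nonprincipal. Fix $x\ne y$. Given $S$, take a profile at which the members of $S$ prefer $x$ to $y$ and all other players prefer $y$ to~$x$. Then $x\succ y$ if and only if $S\in U$. So $U$ is $A$-computable whenever the social welfare function is.

Conversely, let $U$ be an $A$-computable nonprincipal ultrafilter, and define $x\succ y$ by $\{i:x\succ_i y\}\in U$. This relation is asymmetric because $U$ is proper and monotonic. It is negatively transitive because a union of two coalitions lies in $U$ only if one of them does. The resulting function is Arrovian and $A$-computable, and it has no dictator. Proposition~\ref{ultradegree} and (\ref{low}) now give the result.
\end{proof}

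\begin{remark}
In a simple game, $x$ dominates $y$ if all members of some winning coalition prefer $x$ to~$y$. A base induces the same dominance relation as its ultrafilter. Hence the $\emptyset'$-computable game of Proposition~\ref{base} induces an Arrovian social welfare function without a dictator. This does not contradict Corollary~\ref{arrow}: the oracle decides whether a given coalition wins, but it cannot decide whether the coalition has a winning subcoalition.
\end{remark}

\appendix

\section{A $\emptyset'$-Computable Base for an Ultrafilter}\label{app:base}

\emph{This appendix proves Proposition~\ref{base}.} By Proposition~\ref{ultradegree}, we may fix a $\emptyset''$-computable nonprincipal ultrafilter~$U$.

The plan is as follows. Membership in $U$ can be witnessed by the fact that a certain procedure completes infinitely many rounds. The oracle $\emptyset'$ can check any one round, but not all of them. We therefore admit as winning only coalitions that take longer to compute than those rounds take to run. Any program for such a coalition, simply by being total, guarantees that all sufficiently late rounds end.\footnote{The diagonalization is of the kind used by \citet{rabin60} and \citet{blum67} to obtain recursive sets that are hard to compute almost everywhere. The idea that a recursive member of an effectively closed class can certify totality appears in \citet[Lemma~3.7]{lempp-mns23}, whose argument is inspired by one of Jockusch. Here the certificate has to fit inside a prescribed member of $U$, and the size of its index is used to check it.}

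\medskip

Let $V$ be the set of pairs $(a,d)$ such that $a$ is a characteristic index for a member of $U$ and $d$ is a characteristic index for an infinite coalition disjoint from that member. Then $V\le_T\emptyset''$, so $V$ is $\Sigma^0_3$. Choose a recursive relation $R$ with
\[
(a,d)\in V\iff\exists w\,\forall n\,\exists s\;R(a,d,w,n,s).
\]
Regard each number $c$ as the code of a triple $\langle a,d,w\rangle$, and call $c$ \textbf{valid} if $\forall n\,\exists s\,R(a,d,w,n,s)$. For valid $c$, put
\[
F_c=\{i\ge c:\varphi_a(i)=1\},\qquad Y_c=\{i\ge c:\varphi_d(i)=1\}.
\]
These are disjoint coalitions, $Y_c$ is infinite, and $F_c\in U$.

With every $c=\langle a,d,w\rangle$, valid or not, associate the following procedure, which runs in rounds $n=0,1,2,\dots$. In round $n$ it first searches for an $s$ with $R(a,d,w,n,s)$. It then evaluates $\varphi_d(c),\varphi_d(c+1),\dots$, resuming where the previous round stopped, until it has found $n+1$ new arguments with value~1. It names these arguments $y(c,n,0),\dots,y(c,n,n)$, and the round ends.

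Let $t(c,n)$ be the total number of steps taken by the end of round $n$, with $t(c,n)=\infty$ if that round is never completed. The relation $s<t(c,n)$ is recursive. The code $c$ is valid if and only if $t(c,n)<\infty$ for all~$n$. In that case each member of $Y_c$ receives exactly one name.

\begin{definition}
A coalition $S$ is \textbf{$c$-hard} if there are no $n$, $e\le n$, and $s$ such that $t(c,n)<\infty$, $s<t(c,n+1)$, and $\varphi_e(y)$ converges to $S(y)$ within $s$ steps, where $y=y(c,n,e)$.
\end{definition}

Given $c$ and a characteristic index for $S$, being $c$-hard is a $\Pi^0_1$ condition.

\begin{lemma}\label{certificate}
Let $e$ be a characteristic index for a $c$-hard coalition~$S$. If $t(c,e)<\infty$, then $c$ is valid.
\end{lemma}

\begin{proof}
Otherwise there is a last completed round $n$, and $n\ge e$. The number $y=y(c,n,e)$ is defined, and $\varphi_e(y)$ converges to $S(y)$ in some finite number $s$ of steps. Since $t(c,n+1)=\infty$, this contradicts $c$-hardness.
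\end{proof}

\begin{lemma}\label{hardexists}
If $c$ is valid, there is a $c$-hard coalition $S$ with $F_c\subseteq S\subseteq F_c\cup Y_c$.
\end{lemma}

\begin{proof}
Let $S$ consist of $F_c$ and of those $y=y(c,n,e)$ for which $\varphi_e(y)$ converges to 0 within $t(c,n+1)$ steps. Given $y\in Y_c$, we can find $n$, $e$, and $t(c,n+1)$ by running the procedure. So $S$ is recursive. Suppose $\varphi_e(y)$ converges in fewer than $t(c,n+1)$ steps, where $y=y(c,n,e)$. If the value is 0, then $S(y)=1$. If it is not 0, then $S(y)=0$, because $y\notin F_c$. Hence $S$ is $c$-hard.
\end{proof}

\emph{Define $\eta$ to consist of the nonempty coalitions $S$ for which there is a valid $c\le\min S$ such that $S$ is $c$-hard and $F_c\subseteq S$.}

\begin{claim}
The game $\eta$ is a base for~$U$.
\end{claim}

\begin{proof}
Each member of $\eta$ includes some $F_c\in U$, so $\eta\subseteq U$. Let $T\in U$. As $T$ is infinite, it splits into two infinite coalitions, one of which is in~$U$. Let $a$ be a characteristic index for that one and $d$ for the other. Then $(a,d)\in V$, so some $c=\langle a,d,w\rangle$ is valid. The coalition $S$ given by Lemma~\ref{hardexists} is nonempty, lies in $T$, and has no member below~$c$. Thus $S\in\eta$.
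\end{proof}

\begin{claim}
The game $\eta$ is $\emptyset'$-computable.
\end{claim}

\begin{proof}
Let $e$ be a characteristic index for~$S$. Ask $\emptyset'$ whether $S$ is empty, and return 0 if it is. Otherwise find $\min S$. For each $c\le\min S$, ask whether $t(c,e)<\infty$ and whether $S$ is $c$-hard. By Lemma~\ref{certificate}, both answers are positive exactly when $c$ is valid and $S$ is $c$-hard. For each such $c$ we can compute a characteristic index for $F_c$, so we can ask the $\Pi^0_1$ question whether $F_c\subseteq S$. Return 1 if this holds for at least one such $c$, and 0 otherwise.
\end{proof}

\section{The Number of Queries to $\emptyset''$}\label{app:queries}

\emph{We show that the bound of three for strong nonweak games survives even the oracle $\emptyset''$, if the oracle is consulted sparingly.}

To compare numbers of queries with sizes of indices, we assume in this appendix that the numbering $(\varphi_e)$ is \textbf{optimal} \citep{schnorr74}. This means that for every partial recursive $\theta(x,i)$ there is a recursive $g$ with $\varphi_{g(x)}(i)=\theta(x,i)$ and $g(x)=O(x)$. An index $e$ is then thought of as a program of about $\log_2e$ bits. Suppose a machine $M$ with oracle $\emptyset''$ computes an extension of~$\delta_\omega$. Let $q_M(n)$ be the largest number of queries that it makes on a characteristic index $e\le n$.

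\begin{prop}
Assume that the numbering is optimal. If $\omega$ is strong and nonweak and $\liminf_n q_M(n)/n=0$ for some such machine $M$, then $\nu(\omega)\le3$. On the other hand, some strong nonweak game with $\nu=\aleph_0$ has such a machine with $q_M(n)\le n+1$.
\end{prop}

\begin{proof}
For the second assertion, return to the proof of Proposition~\ref{ultradegree}, and let $f(\sigma)$ be 1 if $X_{\sigma1}$ is infinite and 0 otherwise. This choice again keeps the sets $X_{p[e]}$ infinite. Each value of $f$ takes one query to $\emptyset''$, so $p(e)$ takes $e+1$ queries.

For the first assertion, suppose $\nu(\omega)>3$. By Lemma~\ref{types}, $\omega$ is monotonic and proper with $\beta(\omega)=1$, so its blocking coalitions are its winning coalitions. Lemma~\ref{threecells} with $C=N$ shows that $\omega$ is an ultrafilter. Being nonweak, it is nonprincipal. We now count mind changes, a standard method for bounded queries \citep[e.g.,][]{beigel-gh89}.

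Apply optimality to $\theta(2^d(2x+1),i)=\varphi_d(\langle x,i\rangle)$. This gives a recursive $G$ such that $\varphi_{G(d,x)}(i)=\varphi_d(\langle x,i\rangle)$, and $G(d,x)=O(x)$ for each fixed~$d$. Let $H_0\subseteq H_1\subseteq\cdots$ be a $\emptyset'$-recursive sequence of finite sets with union~$\emptyset''$.

Given $d$ and $L=2^m$ with $m\ge1$, put $q=L-m-1$ and $e_j=G(d,L+j)$ for $j<L$. Call $t$ \emph{good} if, with oracle $H_t$, the machine $M$ halts on each $e_j$ with output 0 or 1 after at most $q$ queries. Let $W(d,L)\subseteq\{0,1\}^L$ be the set of output vectors at good~$t$. It is $\Sigma^0_2$, uniformly in $d$ and~$L$.

We claim that $W(d,L)\ne\{0,1\}^L$. For good $t$, pad the sequence of oracle answers on input $e_j$ with final zeros to length $q$, and read it as a binary numeral $a_j(t)<2^q$. Let $t<t'$ be good. Either the two computations on $e_j$ are identical, or the first answer on which they differ changes from 0 to~1, in which case $a_j(t)<a_j(t')$. So the sum $\sum_ja_j(t)$ determines the output vector. This sum takes at most $L2^q=2^{L-1}$ values, which proves the claim.

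Choose a recursive relation $Q$ such that $v\notin W(d,L)$ if and only if $Q(d,L,v,s)$ holds for infinitely many~$s$. By the claim, infinitely many pairs $(v,s)\in\{0,1\}^L\times\N$ satisfy $Q(d,L,v,s)$. List them effectively without repetition, and let $h(d,L,i)$ be the first component of the $i$th pair. Then $h$ is recursive and is defined for all $d$, $L$, and~$i$. As $i$ varies, it takes each value in $W(d,L)$ only finitely often.

By the Recursion Theorem, there is $d$ such that $\varphi_d(\langle L+j,i\rangle)$ is the $j$th coordinate of $h(d,L,i)$, for all $L=2^m\ge2$, $j<L$, and~$i$. For this $d$, each $e_j$ is a characteristic index. Let $v=(\delta_\omega(e_j))_{j<L}$. The set $\{i:h(d,L,i)=v\}$ is an intersection of $L$ members of $\omega$, so it is infinite. Hence $v\notin W(d,L)$.

If the true computations on all the $e_j$ used at most $q$ queries, they would be reproduced with oracle $H_t$ for large $t$, and $v$ would be in $W(d,L)$. So one of them uses at least $L-m\ge L/2$ queries. There is a constant $c$ with $e_j\le cL$ for all $L$ and $j$. Thus $q_M(cL)\ge L/2$ for every $L=2^m\ge2$. Since $q_M$ is nondecreasing, $q_M(n)\ge n/(4c)$ for all $n\ge2c$, contrary to the hypothesis.
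\end{proof}

\end{document}
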